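\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\begin{center}
\textbf{Two-sided constraints on input and output signals of linear systems:\\ convex with two inputs, undecidable with one}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Furtat, Gushchin and Nguyen proposed to enforce constraints on input and output signals by merging them into one variable and keeping it in a corridor between two given functions of time. We study when this is possible for a linear plant with a continuous control signal whose rate is not restricted.
If there are at least two inputs and the merged variable is convex and coercive, the corridor can be held with a reserve if and only if its upper bound alone can. This is true under disturbances and for output feedback, and an explicit control law achieves it.
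With one input the situation is different, even for a stable plant and a positive definite quadratic variable. For a constant corridor with any fixed ratio of bounds, deciding solvability up to a given tolerance is EXPTIME-complete, and it is PSPACE-complete without disturbances. For corridors whose relative width tends to zero, solvability is undecidable for one fixed plant without disturbances. In all the hard instances a known linear feedback satisfies the upper bound.
\end{abstract}

\textit{Keywords:} linear system, input and output constraints, convexification, computational complexity, undecidability.

\section{Introduction}

In \cite{FGN} the method of \cite{FG} is extended to plants with fewer inputs than regulated outputs and with a constrained control signal. The signals are merged into a variable $\xi=G(y,u,t)$, which must satisfy $\underline g(t)<\xi(t)<\overline g(t)$ at all times. For linear plants with one input, $\xi$ is essentially a quadratic form, and sufficient conditions are stated as linear matrix inequalities (LMIs).

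The upper bound on $\xi$ is a convex constraint. The lower bound removes an ellipsoid from the admissible set and leaves a shell. This raises two questions:
\begin{enumerate}
\item[1)] does the lower bound reduce what a controller can achieve?
\item[2)] can the sufficient conditions be replaced by necessary and sufficient ones that can be checked?
\end{enumerate}

Concerning the first question, a lower bound on the norm of the input can be removed from certain open-loop optimal control problems by lossless convexification \cite{AB}. Relaxation theorems \cite{AC} approximate convexified motions by rapidly switching controls. Convex integration \cite{Nash,Gromov} turns a strict inequality into an equality by adding a fast spiral. We use the spiral idea to build a causal law that works on the whole time axis under unknown disturbances.

Concerning the second question, sufficient feasibility conditions are known for funnel control \cite{IRS} with saturation \cite{HIR}, and recent work treats input requirements and feasibility for particular classes of plants \cite{DGB,YHA}. Many problems for hybrid and saturated systems are undecidable \cite{BT}. So is reachability for discrete-time linear systems whose control set is a finite union of affine subspaces \cite{FOPSW}. For continuous-time linear systems there are partial decidability results and hardness results of Skolem type \cite{DP}. Polynomial differential equations can simulate Turing machines \cite{GCB}, but these constructions place nonlinearities freely in many equations. Here the plant is linear and has one input, and the only nonlinear object is one positive definite form. We know of no earlier completeness or undecidability result in this setting.

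This paper proves the following for continuous control signals.
\begin{enumerate}
\item[1)] With at least two inputs and a convex coercive $G$, the corridor can be held with a reserve exactly when the upper bound can. The width of the corridor plays no role.
\item[2)] With one input, a stable plant and a constant corridor, deciding solvability up to a tolerance is EXPTIME-complete, however wide the corridor is. In particular, no polynomial-time test exists. This conclusion uses no unproved complexity assumption.
\item[3)] With one input and a corridor whose relative width tends to zero, solvability is undecidable. Hence no finite system of LMIs computed from the data is necessary and sufficient.
\end{enumerate}

Section \ref{Sec2} states the problem. Section \ref{Sec3} gives the control law for several inputs and an LMI design. Sections \ref{Sec4} and \ref{Sec5} treat one input with constant and narrowing corridors.

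We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $P>0$ for a symmetric positive definite matrix, $s_+=\max\{s,0\}$, and $\mathbb N=\{0,1,\dots\}$. Rational data are written in binary. PSPACE and EXPTIME are the classes of problems solvable in polynomial space and in time $2^{\mathrm{poly}}$. Auxiliary symbols are local to each proof.

\section{Problem statement}
\label{Sec2}

Consider the plant
\begin{equation}
\label{plant}
\dot x=Ax+Bu+Df,\qquad y=Lx,\qquad x(0)\in\mathcal X_0,
\end{equation}
where $t\ge0$, $x\in\mathbb R^n$, $u\in\mathbb R^m$, the output $y$ is measured, and $f$ is a measurable disturbance with $|f(t)|\le\bar f$. A \emph{controller} is any causal rule that forms $u$ from $y$ so that the closed loop has a unique solution on $[0,\infty)$ with \emph{continuous} $u$. It may be nonlinear, may have unlimited memory and may choose $u(0)$. The laws of \cite{FGN} prescribe the derivative of a component of the control and also give a continuous $u$.

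Put $\xi=G(y,u,t)$. The scalar function $G$ is continuous, convex in $(y,u)$, and coercive: it tends to infinity as $|y|+|u|\to\infty$, uniformly on bounded time intervals. Given continuous functions $\underline g<\overline g$, the goal is
\begin{equation}
\label{goal}
\underline g(t)<\xi(t)<\overline g(t)\qquad\text{for all }t\ge0,
\end{equation}
for all admissible initial states and disturbances. We compare it with the convex requirement
\begin{equation}
\label{upper}
\xi(t)<\overline g(t)\qquad\text{for all }t\ge0.
\end{equation}
A requirement is met \emph{with a reserve} if it remains valid when its bounds are moved inwards by a continuous function $\mu(t)>0$ that does not depend on $x(0)$ or $f$. If $D=0$ and $\mathcal X_0$ is a point, a reserve is automatic.

The main special case is state feedback with a quadratic variable:
\begin{equation}
\label{quad}
L=I,\qquad \mathcal X_0=\{x_0\},\qquad \xi=x^{\rm T}Px+|u|^2,\qquad P>0.
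\end{equation}
For $m=1$ and Hurwitz $A$, this is the problem of \cite[Section 4]{FGN} after the stabilizing loop is closed, the remaining input is rescaled, and the regularizing constant $\delta$ used there is set to zero.

\section{Solution method for two or more inputs}
\label{Sec3}

Let $m\ge2$, and suppose that a nominal controller keeps $\xi$ below a function $g(t)$. We add a term $u_2$ that raises $\xi$ exactly to $g(t)$. The vector $u_2$ rotates at a speed proportional to its length. Its integral then stays small however that length varies, so the plant hardly responds to it.

The columns of $B$ lie in the controllable subspace and can be steered to zero in unit time. Hence there are smooth matrix functions $\Xi$, $\Gamma$ on $[0,\infty)$, vanishing for $t\ge1$, with $\dot\Xi=A\Xi+B\Gamma$ and $\Xi(0)=B$. Define
\begin{equation}
\label{filter}
e(t)=\int_0^t\Xi(t-s)u_2(s)\,ds,\qquad v(t)=\int_0^t\Gamma(t-s)u_2(s)\,ds.
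\end{equation}
Let $u_1$ be the output of the nominal controller when it receives $y-Le$ in place of $y$. Put $\theta(\varphi)=(\cos\varphi,\sin\varphi,0,\dots,0)^{\rm T}$ and apply
\begin{equation}
\label{law}
u=u_1+v+u_2,\qquad u_2=\varrho\,\theta(\varphi),\qquad \dot\varphi=\omega(t)\varrho,\qquad\varphi(0)=0,
\end{equation}
where $\varrho$ is the positive root of
\begin{equation}
\label{root}
G\big(y,\;u_1+v+\varrho\,\theta(\varphi),\;t\big)=g(t).
\end{equation}

\begin{theorem}
\label{Th1}
Let $m\ge2$, and let $g$ and $\mu>0$ be continuous. Suppose that the nominal controller guarantees $\xi\le g-\mu$. Then there is a positive nondecreasing function $\omega(t)$ for which \eqref{filter}--\eqref{root} is a controller that guarantees $\xi(t)=g(t)$ for all $t\ge0$.

Consequently, \eqref{goal} can be met with a reserve if and only if \eqref{upper} can.
\end{theorem}

\begin{proof}
By \eqref{filter}, $\dot e=Ae+B(v+u_2)$ and $e(0)=0$. Therefore $x^0=x-e$ satisfies $\dot x^0=Ax^0+Bu_1+Df$, and the nominal controller receives $y^0=Lx^0$. Thus $(y^0,u_1)$ is the nominal process and does not depend on $u_2$.

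By coercivity, on each bounded time interval all nominal pairs $(y^0,u_1)$ lie in one compact set. Uniform continuity gives a positive nonincreasing function $\nu$, independent of $x(0)$ and $f$, such that
\begin{equation}
\label{room}
|e|+|v|\le\nu(t)\quad\Longrightarrow\quad G(y^0+Le,u_1+v,t)\le g(t)-\mu(t)/2.
\end{equation}
In this region the left side of \eqref{root} is convex in $\varrho$, is below $g$ at $\varrho=0$, and tends to infinity. The positive root is therefore unique and locally bounded in time, and the slope at the root is at least $\mu/(2\varrho)$. Convex functions are locally Lipschitz, so $\varrho$ is continuous in $t$ and locally Lipschitz in $(e,v,\varphi)$. The Volterra system \eqref{filter}, \eqref{law} thus has a unique solution, which continues as long as $|e|+|v|<\nu$.

Take $\omega$ continuously differentiable. From \eqref{law},
\[
u_2=\frac1{\omega(t)}\,\frac d{dt}\,\theta(\varphi-\pi/2).
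\]
Since $1/\omega$ is nonincreasing, integration by parts gives
\begin{equation}
\label{small}
\Big|\int_a^bu_2(s)\,ds\Big|\le\frac2{\omega(a)},\qquad 0\le a\le b.
\end{equation}
Integrating by parts in \eqref{filter} yields $|e(t)|+|v(t)|\le C/\omega((t-1)_+)$, where $C$ depends only on $\Xi$ and $\Gamma$. Choose $\omega(t)\ge2C/\nu(t+1)$. Then $|e|+|v|\le\nu/2$, the solution exists for all time, $u$ is continuous, and $\xi=g$.

Finally, suppose that \eqref{upper} is met with reserve $\mu$. Apply the first assertion to $g=\overline g-\frac12\min\{\mu,\overline g-\underline g\}$, with $\mu/2$ in place of $\mu$. This gives \eqref{goal} with a reserve. The converse is immediate.
\end{proof}

\begin{remark}
Let $\mathcal Y$ and $\mathcal U$ be bounded open convex neighbourhoods of the origin. If $G$ is the maximum of their gauge functions, then $\xi<1$ means precisely $y\in\mathcal Y$, $u\in\mathcal U$. So for $m\ge2$, constraints that can be met with a reserve can always be enforced through one scalar corridor. The proof also applies to several variables $\xi_i=G_i(y,u^{(i)},t)$, where the $u^{(i)}$ are disjoint groups of at least two inputs. One rotating term is used for each group.
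\end{remark}

For a linear nominal state feedback, the filters \eqref{filter} are unnecessary and $\omega$ can be constant. The LMIs below are the standard invariant ellipsoid conditions \cite{NPT}. They do not involve $\underline g$.

\begin{corollary}
\label{Cor1}
Consider \eqref{quad} with $m\ge2$. Suppose that for some $\beta>0$ and $g_0>0$ there are $H>0$ and $Y$ such that
\[
\begin{bmatrix}AH+HA^{\rm T}+BY+Y^{\rm T}B^{\rm T}+\beta H&\bar fD\\ *&-\beta I\end{bmatrix}\le0,
\]
\[
\begin{bmatrix}1&x_0^{\rm T}\\ *&H\end{bmatrix}\ge0,\qquad
\begin{bmatrix}g_0H&H&Y^{\rm T}\\ *&P^{-1}&0\\ *&*&I\end{bmatrix}>0.
\]
Put $K=YH^{-1}$ and $\bar P=P+K^{\rm T}K$. For every sufficiently large constant $\omega$ and every continuous $g(t)\ge g_0$, the law
\begin{equation}
\label{law2}
\begin{array}{l}
u=Kx+\varrho\,\theta(\varphi),\qquad\dot\varphi=\omega\varrho,\\[2pt]
\varrho=-\theta^{\rm T}Kx+\sqrt{(\theta^{\rm T}Kx)^2+g(t)-x^{\rm T}\bar Px}
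\end{array}
\end{equation}
guarantees $\xi(t)=g(t)$ for all $t\ge0$.
\end{corollary}

\begin{proof}
The first two inequalities show that $\bar A=A+BK$ is Hurwitz and that the motion $x^0$ under $u=Kx$ stays in the ellipsoid $x^{\rm T}H^{-1}x\le1$. The third gives $\bar P<g_0H^{-1}$. By \eqref{small} and integration by parts,
\begin{equation}
\label{dev}
|x-x^0|\le\frac2\omega\Big(|B|+\int_0^\infty|\bar Ae^{\bar As}B|\,ds\Big).
\end{equation}
For large $\omega$, the quantity $g-x^{\rm T}\bar Px$ is therefore bounded below by a positive constant. Hence \eqref{law2} is defined for all time, and substitution gives $\xi=g$.
\end{proof}

\begin{example}
Let $\dot x=x+u$ and $\xi=x^2+u^2$, with corridor $1<\xi<2$. From $x_0=\pm0.8$ the control $u=-x$ solves the problem. From $x_0=0$ the control $u=0$ satisfies the upper bound, but the corridor cannot be held. Indeed, by symmetry let $u(0)>0$. While $x<1$ we have $u>\sqrt{1-x^2}$ and $\dot x>1$. Once $x\ge1$, we have $\dot x>x-\sqrt{2-x^2}\ge0$, so $x$ reaches $\sqrt2$. The set of feasible initial states is not convex.

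Now add a second input that does not act on the plant, so that $B=[1\ \ 0]$. Take $K=(-2,0)^{\rm T}$, $g=1.5$ and $\omega=8$ in \eqref{law2}. From $x_0=0$, estimate \eqref{dev} gives $|x|\le0.5$ and $x^{\rm T}\bar Px\le1.25$. Hence $\xi\equiv1.5$.
\end{example}

\section{Single-input control in a constant corridor}
\label{Sec4}

Consider \eqref{plant}, \eqref{quad} with scalar $u$ and $f$, $\bar f=1$, and the corridor $1<\xi<R$. An instance consists of rational $A$, $B$, $D$, $P>0$, $x_0$, with $A$ Hurwitz, and a rational tolerance $\eta\in(0,1)$. Call it
\begin{itemize}
\item \emph{positive} if some controller guarantees $1+\eta\le\xi\le R-\eta$;
\item \emph{negative} if no controller guarantees $1-\eta\le\xi\le R+\eta$.
\end{itemize}
An algorithm must distinguish positive from negative instances. On other instances it may give either answer, so borderline cases are not the source of the difficulty.

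\begin{theorem}
\label{Th2}
For every fixed rational $R>1$ this problem is EXPTIME-complete. For $D=0$ it is PSPACE-complete. Both lower bounds hold on instances in which $1/\eta$ is polynomially bounded in the length of the data and $u=0$ guarantees $\xi\le R-\eta$.
\end{theorem}

The proof uses the fact that $u$ cannot change sign while $x^{\rm T}Px$ is small. The controller is thereby forced to write bits, which the upper bound then tests.

\begin{proof}
\emph{Step 1. A discrete game.} The data are integers $p$ and $N>2p$, a word $\sigma^0\in\{\pm1\}^N$, and a formula $\Psi$ in $N$ variables. The formula is in conjunctive normal form with three literals per clause, repetitions allowed, and $+1$ means true. In round $k\ge1$ the opponent announces $d^k=\pm1$. The player must then write $\sigma^k\in\{\pm1\}^N$ such that
\begin{equation}
\label{rules}
\Psi(\sigma^k)\text{ is true},\qquad\sigma_i^k=\sigma_{p+i}^{k-1}\ \ (1\le i\le p),\qquad\sigma_N^k=d^k.
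\end{equation}
The player wins by continuing forever.

Deciding the winner is EXPTIME-hard, because EXPTIME equals alternating polynomial space \cite{CKS}. Take an alternating machine that halts on every branch. Let the first $p$ bits encode a configuration and the next $p$ its successor. The bit $d^k$ resolves universal branching. The other bits hold the existential choice and the gate values of a circuit that computes the successor. Accepting configurations repeat, and rejecting ones have no successor. Without the last rule in \eqref{rules}, the same encoding of a deterministic machine gives PSPACE-hardness, as in periodic satisfiability \cite{Orlin}. There are $2^p$ positions, so an opponent who can win does so within $2^p$ rounds.

\emph{Step 2. Linear tests.} For real numbers $U^k_j$ and $F^k$, define the following tests of round $k$:
\begin{itemize}
\item for each clause, minus the sum of its three literals evaluated at $U^k$;
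\item $\pm(U_i^k-U_{p+i}^{k-1})$ for $1\le i\le p$;
\item $\pm(U_N^k-F^k)$.
\end{itemize}
Round $k$ occupies the time interval $[(k-1)\pi,k\pi]$. Divide it into equal cells: first cell $0$, then the writing cells $1,\dots,N$, then one cell for each test. The \emph{core} of a cell is its middle third. Let $U_j^k$ be the mean of $u$ over the core of cell $j$, weighted by a tent function of unit integral. Let $F^k$ be the same mean of $f$ over the core of cell $0$. Extend the inputs to $t<0$ by putting $u=\sigma^0_j$ on writing cell $j$ of round $0$, with $u=0$ elsewhere and $f=0$. Then $U^0=\sigma^0$.

On a test cell, let $\ell(t)$ be the value of its test multiplied by a tent function that equals $1$ at the midpoint and $0$ at the ends. On other cells put $\ell=0$. Then
\[
\ell(t)=\int_0^{2\pi}\big[\mathcal K_u(t,r)u(t-r)+\mathcal K_f(t,r)f(t-r)\big]\,dr.
\]
The kernels are $\pi$-periodic in $t$, vanish at $r=0$ and $r=2\pi$, and have polynomially bounded Lipschitz constants. They satisfy $\int(|\mathcal K_u|+|\mathcal K_f|)\,dr\le3$. Put $b=\sqrt{R+1}$. Until the end of Step 5 we consider only inputs with $|u|\le b$, so $|\ell|\le3b$.

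\emph{Step 3. The plant.} Let
\begin{equation}
\label{osc}
w(t)=(1,\cos t,\sin t,\dots,\cos Mt,\sin Mt)^{\rm T},\qquad\dot w=Sw.
\end{equation}
Here $S$ is an integer skew-symmetric matrix and $|w|^2=M+1$. Fix an integer $\gamma\ge1$ with $3b/(e^{2\pi\gamma}-1)\le0.01$. Approximate $e^{\gamma r}\mathcal K_u$ and $e^{\gamma r}\mathcal K_f$ on $[0,2\pi]^2$, within $0.005/b$, by $w(t)^{\rm T}H_uw(r)$ and $w(t)^{\rm T}H_fw(r)$. Rounded Fej\'er means give rational $H_u$, $H_f$ in polynomial time, with $M$ and all entries polynomially bounded. Introduce the filters
\[
\dot z_u=(S-\gamma I)z_u+w(0)u,\qquad\dot z_f=(S-\gamma I)z_f+w(0)f.
\]
With the initial state generated by the extended inputs,
\[
z_u(t)=\int_0^\infty e^{-\gamma r}w(r)u(t-r)\,dr,
\]
and similarly for $z_f$. Put $z=(z_u,z_f)$ and $H=[H_u\ H_f]$. Round $z(0)$ to a rational vector, changing $w^{\rm T}Hz$ by at most $0.01$ at all times. The approximation error and the lags $r>2\pi$ each contribute at most $0.01$. Hence
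\begin{equation}
\label{read}
|w^{\rm T}Hz-\ell|\le0.03,
\end{equation}
and $|z|$ is polynomially bounded.

Put $R_1=\min\{1.1,(1+R)/2\}$. Choose positive rational $\nu$, and then $\epsilon$, with polynomially bounded reciprocals, such that
\[
\nu^2(M+1)\le0.01,\qquad\frac{\epsilon|Hz|^2}{4\nu^2}\le0.01,\qquad(3b+1)\epsilon\le\frac{R_1-1}2.
\]
In particular, $\epsilon\le0.01$. Put $\eta=\epsilon/20$ and $\kappa=R-1.5\epsilon-\nu^2(M+1)>0$.

Take a $\pi$-periodic piecewise linear function with values in $[0,1]$ that is $0$ on the cores of writing cells and $1$ at all cell ends and on all test cells. Approximate it by a rational trigonometric polynomial $c^{\rm T}\tilde w(t)$ of absolute value at most $1$, where $\tilde w$ is another vector of the form \eqref{osc}. A polynomially bounded degree suffices for $q=\nu^2(M+1)+\kappa(c^{\rm T}\tilde w)^2$ to satisfy
\begin{equation}
\label{window}
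\begin{array}{ll}
0\le q\le R-1.5\epsilon&\text{everywhere},\\
q\le0.02&\text{on the cores of writing cells},\\
q\ge R-1.6\epsilon&\text{at cell ends and on test cells}.
\end{array}
\end{equation}
Let $\vartheta=e^{-\beta t}$ with $\beta=0.1\epsilon\,2^{-p-3}/(R+1)$. The state of the plant is $x=(x_1,x_2,z)$, where $x_1=\vartheta w$ and $x_2=\vartheta\tilde w$. It satisfies \eqref{plant} with a Hurwitz matrix. Define $P>0$ by
\[
x^{\rm T}Px=\Big|\nu x_1+\frac\epsilon{2\nu}Hz\Big|^2+\kappa(c^{\rm T}x_2)^2+\epsilon'|x|^2,
\]
where $\epsilon'>0$ is so small that $\epsilon'|x|^2\le0.01\epsilon$. All these data are rational and are computed in polynomial time. Expanding the square and using \eqref{read} gives
\begin{equation}
\label{key}
\big|x^{\rm T}Px-\vartheta^2q-\epsilon\vartheta\ell\big|\le0.1\epsilon.
\end{equation}
In fact the error is at most $0.05\epsilon$. On the cores of writing cells, $x^{\rm T}Px\le0.03$. For $u=0$ every test is at most $1$, so $\xi\le R-0.4\epsilon$, as the theorem requires.

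\emph{Step 4. If the opponent wins, the instance is negative.} Suppose that a controller guarantees $1-\eta\le\xi\le R+\eta$. Then $|u|\le b$, and $|u|\ge0.95$ on the cores of writing cells. By continuity, $u$ has a constant sign $\sigma_j^k$ on each such core. Apply $f=d^k$ during round $k$, where $d^k$ is the opponent's winning reply to the earlier words. Causality makes this disturbance well defined.

Within $2^p$ rounds a rule in \eqref{rules} is broken, and a corresponding test is at least $1.9$. Up to that time $(1-\vartheta^2)(R+1)\le0.1\epsilon$. At the midpoint of the test cell, \eqref{window} and \eqref{key} give
\[
\xi\ge\vartheta^2(R+0.3\epsilon)-0.1\epsilon\ge R+0.1\epsilon>R+\eta,
\]
a contradiction.

\emph{Step 5. If the player wins, the instance is positive.} A fine piecewise linear interpolation of $\sqrt{(R_1-s)_+}$ gives a Lipschitz function $\psi\ge0$ that vanishes for $s\ge R_1$ and satisfies
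\[
(1+R_1)/2\le s+\psi(s)^2\le R_1\qquad(0\le s\le R_1).
\]
Apply $u=\pm\psi(x^{\rm T}Px)$. Then $|u|\le1.05$ and
\[
1+\eta\le\xi\le\max\{R_1,x^{\rm T}Px\}.
\]
Since $R_1\le R-\eta$, it remains to choose the signs so that $u$ is continuous and $x^{\rm T}Px\le R-\eta$.

Put $R_2=(R_1+R)/2$. While $\vartheta^2R\ge R_2$, at every cell end we have $x^{\rm T}Px\ge R_2-1.7\epsilon\ge R_1$. Thus $u=0$ there and the sign may be changed. The history of $z_f$ determines $F^k$ by the end of cell $0$. Take $d^k=1$ if $F^k\ge0$ and $d^k=-1$ otherwise, and write the player's winning reply. We have $0.95\le|U_j^k|\le1.05$, so every test is at most $1.15$. By \eqref{key}, $x^{\rm T}Px\le R-0.25\epsilon$.

Once $\vartheta^2R<R_2$, keep the sign fixed. Then $x^{\rm T}Px\le R_2+(3b+0.1)\epsilon\le R-\eta$, whatever the tests are.

This proves EXPTIME-hardness. Omitting $z_f$ and the tests that contain $F^k$ proves PSPACE-hardness for $D=0$.

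\emph{Step 6. An algorithm.} We use a finite abstraction, in the spirit of \cite{PT}, with an extra rule for sign changes. Let $C$ denote bounds of size $2^{\mathrm{poly}}$ that are computable from the instance in polynomial time and do not depend on the step $h$ introduced below. The rational solution of $A^{\rm T}Z+ZA=-I$ and integration by parts give the following fact. If $\dot e=Ae+d_1+d_2$, then
\begin{equation}
\label{stab}
\sup|e|\le C\Big(|e(0)|+\sup|d_1|+\sup_t\Big|\int_0^td_2\,ds\Big|\Big).
\end{equation}

Let $1/h$ be an integer, and let $\hat x_0$ be $x_0$ rounded to the grid $h^2\mathbb Z^n$. At step $k\ge0$ a player chooses $\hat u_k\in h\mathbb Z$ subject to
\begin{equation}
\label{legal}
\begin{array}{l}
1\le\hat x_k^{\rm T}P\hat x_k+\hat u_k^2\le R,\\[2pt]
\hat x_k^{\rm T}P\hat x_k\ge1\quad\text{if }k\ge1\text{ and }\hat u_{k-1}\hat u_k\le0.
\end{array}
\end{equation}
An opponent chooses $\hat f_k\in h\mathbb Z\cap[-1,1]$. The next state is $\hat x_k+h(A\hat x_k+B\hat u_k+D\hat f_k)$ rounded to the grid. During legal play the piecewise linear interpolant of the $\hat x_k$ solves the plant equation with these inputs, up to an error $Ch$.

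Suppose that the player can continue forever. On $[kh,(k+1)h]$, let $u$ move linearly from $\hat u_{k-1}$ to $\hat u_k$, with $\hat u_{-1}=\hat u_0$. Let $\hat f_k$ be the rounded mean of $f$ over this interval; it is found from the state if $D\ne0$ and is irrelevant otherwise. By \eqref{stab}, $|x(t)-\hat x_k|\le Ch$ on the interval. The value $u^2$ is at most the larger of $\hat u_{k-1}^2$ and $\hat u_k^2$. It is at least the smaller one, unless the second line of \eqref{legal} applies. In both cases $1-Ch\le\xi\le R+Ch$.

Conversely, suppose that the instance is positive. Run its controller with $f=\hat f_{k-1}$ on $[kh,(k+1)h]$, where $\hat f_{-1}=0$. Let $\hat u_k$ be the rounded mean of $u$ over this interval. It depends only on earlier moves of the opponent. If the earlier moves of the player were legal, \eqref{stab} gives $|x(t)-\hat x_k|\le Ch$ for $|t-kh|\le h$. The mean of the continuous function $u$ is one of its values. Also, if $\hat u_{k-1}\hat u_k\le0$, then $|u|\le h$ somewhere in the two adjacent intervals. Hence \eqref{legal} holds when $Ch\le\eta$, and the player continues forever.

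For a suitable $h=2^{-\mathrm{poly}}$, the player therefore wins on positive instances and loses on negative ones. There are $2^{\mathrm{poly}}$ positions, so the game is solved in exponential time by repeatedly deleting losing positions. For $D=0$ one only has to find a reachable cycle, which takes polynomial space by Savitch's theorem.
\end{proof}

By the time hierarchy theorem, no polynomial-time algorithm solves the problem. Feasibility of LMIs is decidable in polynomial space \cite{Canny}. An exact LMI criterion constructed in polynomial time would therefore imply $\mathrm{PSPACE}=\mathrm{EXPTIME}$.

\begin{remark}
The lower bounds also hold for controllable plants. Move $(A,B)$ along a line towards a fixed controllable pair. The determinant of the controllability matrix is a nonzero polynomial of degree at most $n^2$ on this line. Hence one of $n^2+1$ exponentially small displacements gives a controllable pair. The matrix remains Hurwitz, and by \eqref{stab} estimate \eqref{key} remains valid. Steps 4 and 5 are unchanged, with $F^k$ recovered from the history of $x$.
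\end{remark}

\section{Single-input control in a narrowing corridor}
\label{Sec5}

Consider \eqref{plant}, \eqref{quad} with $m=1$ and $D=0$. For an integer $t_0\ge1$, put $T=t+t_0$ and
\begin{equation}
\label{funnel}
\underline g(t)=e^{-2t}\big(2T^2+1-T^{-1}\big),\qquad\overline g(t)=e^{-2t}\big(2T^2+1+T^{-1}\big).
\end{equation}
In so narrow a corridor the state almost determines $|u|$. We will choose the plant so that the forced motion carries out a computation.

We first need a quadratic system that computes correctly under decaying perturbations. By \cite{Minsky}, there is a two-counter program for which the set
\[
\mathcal H=\{k\in\mathbb N:\ \text{the program halts when started with counters }(k,0)\}
\]
is undecidable. The next lemma combines Branicky's two-register scheme \cite{Branicky}, also used in \cite{GCB}, with an embedding into Lotka--Volterra form \cite{Brenig}. We give a proof because we need boundedness and tolerance to errors in every equation.

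\begin{lemma}
\label{Lem1}
There are a rational polynomial vector field $F$ of degree at most two on some $\mathbb R^N$, a number $\rho$, and computable rational sequences $X^k\in\mathbb R^N$ and $\delta_k>0$, with $X_1^k=0$, such that the following holds. Every solution of
\begin{equation}
\label{pert}
\frac{dX}{d\tau}=F(X)+d(\tau),\qquad|d(\tau)|\le\delta_ke^{-\tau},\qquad|X(0)-X^k|\le\delta_k
\end{equation}
satisfies $|X|\le\rho$. If $k\notin\mathcal H$, then $|X_1|\le1/4$ for all $\tau\ge0$. If $k\in\mathcal H$, then $X_1\ge3/4$ for all large $\tau$.
\end{lemma}

\begin{proof}
A configuration is $c=(c_0,c_1,c_2)\in\mathbb N^3$, where $c_0$ is the instruction label. Configurations with the halting label $0$ are fixed, and the initial one is $c^0=(1,k,0)$. A step has the form $c^{j+1}=c^j+\Delta(c^j)$. Extend $\Delta$ to a bounded continuous map on $\mathbb R^3$ that is constant within $1/4$ of each lattice point and independent of each argument once that argument is large. In this paragraph and the next, distances are in the maximum norm.

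Let $\mathrm{rd}$ be continuous, with $\mathrm{rd}(s)=0$ for $|s|\le1/4$ and $\mathrm{rd}(s+1)=\mathrm{rd}(s)+1$. Fix an integer $n_1\ge4(\sup|\Delta|+1)$. Let $\mathrm{per}$ be continuous, $n_1$-periodic and equal to the identity on $[-n_1/4,n_1/4]$. Applying both functions componentwise, consider
\begin{equation}
\label{reg}
\begin{array}{l}
\vartheta'=1,\\
q'=\ln(4n_1)\,(\sin\vartheta)_+\,\mathrm{per}\big(\mathrm{rd}(p)+\Delta(p)-q\big),\\
p'=\ln(4n_1)\,(-\sin\vartheta)_+\,\mathrm{per}\big(\mathrm{rd}(q)-p\big),
\end{array}
\end{equation}
with $\vartheta(0)=0$ and $p(0)=q(0)=c^0$. Allow an error of at most $\epsilon_0=1/(32\pi)$ in every equation. A half-cycle of $\vartheta$ lasts at most $2\pi$, and the integral of $|\sin\vartheta|$ over it is at least $1$. Suppose that at $\vartheta=2\pi j$ the registers $p$ and $q$ are within $1/8$ and $1/4$ of $c^j$. In the first half-cycle $p$ drifts by at most $1/16$. Thus $q$ relaxes linearly towards $c^{j+1}$ and ends within $1/16+1/16$ of it. In the second half-cycle $q$ drifts by at most $1/16$, and $p$ ends within $1/8$ of $c^{j+1}$. This closes the induction. Throughout the cycle $p$ is within $1/4$ of the segment $[c^j,c^{j+1}]$, and all coordinates exceed $-1$.

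Let $\phi(p_0)\in[0,1]$ be continuous, equal to $1$ for $p_0\le1/4$ and to $0$ for $p_0\ge3/4$. Along the motion, $\phi=0$ forever if $k\notin\mathcal H$, and eventually $\phi=1$ if $k\in\mathcal H$.

Use the coordinates $\zeta=(\vartheta,2\pi p/n_1,2\pi q/n_1)\in\mathbb R^7$. On the set where all $\zeta_j\ge-2\pi$, the field \eqref{reg} and $\phi$ are restrictions of continuous functions of
\[
(e^{i\zeta_j},e^{-\zeta_j})_{j=1}^7\in\big(S^1\times[0,e^{2\pi}]\big)^7.
\]
By the Stone--Weierstrass theorem, they are uniformly approximated by rational real-linear functions $\hat\Phi(Y)$ and $\hat\phi(Y)$ of finitely many exponentials
\[
Y_\alpha=e^{\alpha^{\rm T}\zeta},\qquad\alpha\in(-\mathbb N+i\mathbb Z)^7.
\]
These exponentials are bounded on the set considered. Choose the approximations and $\epsilon_1\in(0,1)$ so that the errors in \eqref{reg} are at most $\epsilon_0$, and the error in $\phi$ is at most $1/16$, even when each $Y_\alpha$ has a relative error up to $\epsilon_1$.

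Now regard the $Y_\alpha$ as independent complex variables. Put $X=(X_1,Y)$ and define $F$ by
\[
X_1'=-X_1+\hat\phi(Y),\qquad Y_\alpha'=\lambda Y_\alpha\,\alpha^{\rm T}\hat\Phi(Y),
\]
where the rational $\lambda>0$ is chosen below. Let $\zeta^k$ be the initial point of \eqref{reg}. Take for $X^k$ a rational point with $X^k_1=0$ within $\delta_k$ of $(0,(e^{\alpha^{\rm T}\zeta^k})_\alpha)$.

Given a solution of \eqref{pert}, define
\[
\zeta(\tau)=\zeta^k+\lambda\int_0^\tau\hat\Phi(Y)\,ds,\qquad Z_\alpha=Y_\alpha e^{-\alpha^{\rm T}\zeta}.
\]
Then $Z_\alpha'=d_\alpha e^{-\alpha^{\rm T}\zeta}$. As long as all $|Z_\alpha-1|\le\epsilon_1$, the curve $\zeta$ follows \eqref{reg} in the time $\lambda\tau$ with an allowed error. So $Y$ and $\hat\Phi(Y)$ are bounded independently of $k$ and $\lambda$. Fix $\lambda$ so small that $\lambda|\alpha^{\rm T}\hat\Phi(Y)|\le1/2$ for all the exponents. Then
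\[
|e^{-\alpha^{\rm T}\zeta}|\le e^{C(k+1)+\tau/2},\qquad|Z_\alpha-1|\le4\delta_ke^{C(k+1)},
\]
with $C$ independent of $k$. Take $\delta_k=2^{-C'(k+1)}\le1/16$ with a large integer $C'$. The last bound is then below $\epsilon_1$, so these estimates hold for all $\tau$. Finally, $|X_1'+X_1-\phi|\le1/8$, which gives the assertions about $X_1$.
\end{proof}

The plant has only one input through which to reproduce all the equations of this system. We separate them by frequency, and obtain products from resonances between triples of oscillators. Quadratic interactions between modes were used as circuit elements, in a different setting, by Tao \cite{Tao}.

\begin{theorem}
\label{Th3}
There are a rational Hurwitz matrix $A$, a rational column $B$ and a rational matrix $P>0$ with the following property. No algorithm decides, given an integer $t_0\ge1$ and a rational vector $x_0$, whether a continuous scalar control keeps $\xi=x^{\rm T}Px+u^2$ in the corridor \eqref{funnel} along $\dot x=Ax+Bu$, $x(0)=x_0$. This remains true on instances in which one fixed linear state feedback satisfies the upper bound.
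\end{theorem}

\begin{proof}
Take $F$, $\rho$, $X^k$ and $\delta_k$ from Lemma \ref{Lem1}. For each $k$ we construct an instance that is solvable exactly when $k\notin\mathcal H$.

\emph{Step 1. Frequencies.} For large $M$ there is a colouring $\chi:\{1,\dots,M\}\to\{1,\dots,N\}$ with the following property. For every $j\le M$ and every ordered pair of colours, we can write
\begin{equation}
\label{res}
j=j'+j'',\qquad1\le|j'|,|j''|\le M,
\end{equation}
where $|j'|$ and $|j''|$ have those colours.

Indeed, for $j>M/2$ use the pairs $(r,j-r)$ with $1\le r<j/2$. For $j\le M/2$ use the pairs $(r+j,-r)$ with $1\le r\le M/2$; their absolute values form the edges of disjoint paths. In both cases at least $M/4-1$ pairs have disjoint two-element sets of absolute values. A random colouring therefore fails with probability at most $MN^2(1-N^{-2})^{M/4-1}$, which is less than $1$ for large $M$.

Regard $\mathbb C^M$ as a real Euclidean space and write $a_{-j}=\bar a_j$. Define $(JX)_j=X_{\chi(j)}$, and let $\Pi$ be the orthogonal projection onto the range of $J$. Obtain $V_j^0(a)$ from $F_{\chi(j)}(X)$ as follows. Replace each quadratic monomial by a product $a_{j'}a_{j''}$ with the appropriate colours satisfying \eqref{res}. Replace each linear monomial by an amplitude of the appropriate colour. Then
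\[
V^0(JX)=JF(X).
\]
Let $\Lambda$ be a rational Lipschitz constant of $V^0$ on
\[
\mathcal B=\{JX+a^\perp:\ |X|\le\rho+1,\ \Pi a^\perp=0,\ |a^\perp|\le1\},
\]
and put $V(a)=V^0(a)-(\Lambda+2)(a-\Pi a)$.

\emph{Step 2. The plant.} Let $w$ be the vector \eqref{osc} with harmonics up to $2M$, and denote its constant component by $w_0$. Put $z_j=e^{ijt}a_j$. The expression
\begin{equation}
\label{Q}
Q=2\,\mathrm{Re}\sum_{j=1}^Me^{ijt}V_j(a)+\gamma\big(|w|^2+|z|^2\big)
\end{equation}
can be written as a quadratic form in $(w,z)$ with constant rational coefficients. By \eqref{res}, its quadratic monomials are $z_{j'}z_{j''}$. Its linear monomials are $e^{i(j-j')t}z_{j'}$, and its constant terms give $e^{ijt}w_0$. Choose a rational $\gamma$ that makes this form positive definite. Then choose a rational $\epsilon>0$ such that $\epsilon Q\le1/8$ whenever $a$ is within distance $1$ of $\mathcal B$. Fix $j_*$ with $\chi(j_*)=1$.

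Consider the linear system with state $\tilde x=(T,w,s,z)$ and scalar input $\tilde u$:
\begin{equation}
\label{univ}
\begin{array}{l}
\dot T=w_0,\qquad\dot w=Sw,\qquad\dot s=2(T-\tilde u),\\[2pt]
\dot z_j=ijz_j+2\epsilon^{-1}(T-\tilde u),\qquad j=1,\dots,M.
\end{array}
\end{equation}
All its eigenvalues lie on the imaginary axis. Therefore $x=e^{-t}\tilde x$ and $u=e^{-t}\tilde u$ satisfy $\dot x=Ax+Bu$ with a rational Hurwitz matrix $A$. Define $P>0$ by
\[
\tilde x^{\rm T}P\tilde x=T^2+s^2+4|z_{j_*}|^2+\epsilon Q(w,z).
\]
The matrices $A$, $B$, $P$ do not depend on $k$. The initial values are $T=t_0$, $w=w(0)$, $s=0$ and $z=JX^k$. We take $t_0=\lceil C_0/\delta_k\rceil$, where $C_0$ is a sufficiently large integer. All constants below, including those in $O(\cdot)$, are independent of $k$ and $t_0$.

The linear feedback $\tilde u=T$ keeps $s=0$ and $a=JX^k$. It gives $e^{2t}\xi\le2T^2+1/8$, so it satisfies the upper bound.

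\emph{Step 3. A point of no return.} Put $W=s^2-1+4|z_{j_*}|^2+\epsilon Q$. The corridor condition is
\begin{equation}
\label{forced}
\tilde u^2=T^2-W+\sigma(t),\qquad|\sigma(t)|<1/T.
\end{equation}
Introduce the slow time $\tau=\ln(T/t_0)$ and denote differentiation in $\tau$ by a prime. From \eqref{univ} and \eqref{forced},
\begin{equation}
\label{fuse}
s'=2T(T-\tilde u)=W-\sigma+(T-\tilde u)^2\ge s^2-2.
\end{equation}
If $s$ reaches $2$, this inequality forces it to infinity in finite time, which is impossible for a linear plant with a continuous input. So any control that holds the corridor forever keeps $s<2$. Inequality \eqref{fuse} also prevents $s$ from reaching $-2$.

By \eqref{forced}, $\tilde u(0)\ne0$. Suppose that $\tilde u(0)<0$. While $\tilde u<0$, we have $\dot s\ge2T$ and $|z_j|\le|z_j(0)|+s/\epsilon$. Thus $W$ is bounded by a fixed constant until $s=2$. For large $t_0$, \eqref{forced} shows that $\tilde u$ cannot vanish before then, so $s$ reaches $2$. We may therefore assume $\tilde u(0)>0$.

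\emph{Step 4. Averaging.} Suppose that \eqref{forced} holds, $|s|<2$, and $a$ is within distance $1$ of $\mathcal B$. Then $W$ is bounded, so $\tilde u$ stays positive and $T-\tilde u=O(1/T)$. Equations \eqref{univ} and \eqref{fuse} give
\[
\dot a_j=\frac{e^{-ijt}W}{\epsilon T}+O(T^{-2}),\qquad\dot s=O(T^{-1}).
\]
For frozen $(a,s)$, the function $\epsilon^{-1}e^{-ijt}W$ is a trigonometric polynomial in $t$. By \eqref{Q} its mean is $V_j(a)$. Write it as $V_j(a)+\partial_t\Theta_j(t,a,s)$, with $\Theta$ periodic in $t$ and polynomial in the real coordinates of $(a,s)$. For $\hat a=a-\Theta/T$ we obtain $\hat a-a=O(1/T)$ and
\[
\hat a'=V(\hat a)+O(e^{-\tau}/t_0).
\]
Decompose $\hat a=JX+a^\perp$ with $\Pi a^\perp=0$. While $\hat a\in\mathcal B$, the choice of $\Lambda$ gives
\[
|a^\perp|'\le-2|a^\perp|+O(e^{-\tau}/t_0),\qquad a^\perp(0)=O(1/t_0).
\]
Hence $a^\perp=O(e^{-\tau}/t_0)$, and
\[
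X'=F(X)+O(e^{-\tau}/t_0),\qquad X(0)=X^k+O(1/t_0).
\]
For large $C_0$, the function $X$ satisfies \eqref{pert}. Lemma \ref{Lem1} gives $|X|\le\rho$. Thus $\hat a$ stays away from the boundary of $\mathcal B$, and $a$ stays close to $\hat a$. All the estimates of this step therefore persist as long as \eqref{forced} holds and $s<2$. During this time
\begin{equation}
\label{fuse2}
s'=s^2-1+4X_1^2+\epsilon Q+O(1/t_0),\qquad0\le\epsilon Q\le1/8.
\end{equation}

\emph{Step 5. The two outcomes.} Let $k\notin\mathcal H$. Choose any continuous $\sigma$ with $|\sigma|<1/T$, for example $\sigma=0$, and apply $\tilde u=\sqrt{T^2-W+\sigma}$. By Lemma \ref{Lem1} and \eqref{fuse2}, $s'\le s^2-1/2$. Hence $s\le0$, the solution exists for all time, and the corridor is held.

Let $k\in\mathcal H$, and suppose that some continuous control holds the corridor. By Step 3, $s<2$ forever, so Step 4 applies for all time. Eventually $X_1\ge3/4$, and \eqref{fuse2} gives $s'\ge1$ from then on. This contradicts $s<2$.

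The instance is computable from $k$, so a decision algorithm would decide $\mathcal H$.
\end{proof}

\begin{remark}
By Theorem \ref{Th1}, every instance constructed in the hardness proofs becomes solvable when a second input is added, whatever its column in $B$.
\end{remark}

\begin{remark}
For constraints on the state alone, no continuity assumption on the input is needed. Let $D=0$, adjoin the equation $\dot u=-u+v$, and allow any locally integrable $v$. Then $\xi$ is a positive definite form of the state $(x,u)$. The successful controls above are locally Lipschitz. In Theorem \ref{Th2} they have $u(0)=0$, and in Theorem \ref{Th3} a smooth $\sigma$ can be chosen to make $u(0)$ rational. Thus keeping the state of a single-input linear system between two concentric similar ellipsoids is PSPACE-hard for fixed ellipsoids and undecidable for ellipsoids that shrink as in \eqref{funnel}.
\end{remark}

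\section{Conclusion}

The number of inputs determines the nature of the corridor problem of \cite{FGN}. With two or more inputs, a rotating term turns any controller that meets the convex upper bound with a reserve into one that holds an arbitrarily narrow corridor. The rotation may have to be fast, and we make no claim about the cost of solving the convex problem itself.

With one input, the lower bound makes the problem EXPTIME-complete for stable plants and constant corridors with a tolerance, and undecidable for narrowing corridors. Computable finite LMI criteria for this case must therefore remain conservative or be restricted to special classes. The plant in Theorem \ref{Th3} has large dimension and stable uncontrollable modes. We have not determined the least dimension for undecidability, or whether the constant-corridor problem is decidable without a tolerance.

\end{document}
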